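# Polynomial-Time Recovery of Random Fully Connected Deep Discrete Encoder Copulas with Unknown Depth and Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Discrete Encoder (DDE) copula models dependence through several layers of binary latent variables. Its identifiability theory assumes known, shrinking widths and a graph with pure children, and it gives no bound on the data or computation needed. We prove that typical fully connected DDE copulas can be recovered in polynomial time. We assume bounded depth, widths proportional to the number $J$ of observed variables, balanced latent units, and independent Gaussian weights with variance of order $1/J$. Latent layers may be wider than the data by any constant factor. The margins may be discrete or continuous, provided that each has a known cut point that is not extreme. For large $J$ and all but a fraction $1/J$ of the weights, our algorithm finds the depth and widths exactly, and all weights to accuracy $\varepsilon$, from $J^{C}\varepsilon^{-2}$ observations. The proof combines a block decomposition of the fourth cumulant with a method for computing the moments of a latent layer without inferring its states.

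## 1 Introduction

A deep generative model can be interpreted only if its layers can be recovered from data. Feldman and Gu (2026) study this question for the DDE copula, in which a sigmoid belief network (Neal, 1992) is observed through Gaussian noise and unknown monotone transformations. They prove identifiability when the depth and widths are known, each latent unit has two pure children, and a separation condition holds. They estimate unknown widths by a stochastic EM algorithm, which they assess by simulation. This leaves open whether the architecture and weights can be recovered efficiently, and whether recovery needs a sparse pyramid at all.

We show that efficient recovery is possible without sparsity or shrinking widths. Theorem 1 covers random fully connected networks with bounded depth, comparable widths and balanced latent units. The weights have the usual scale, at which each unit receives an input of order one, so the network is nonlinear. The algorithm is not told the architecture, and it uses one bit of each observed variable.

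The main obstacle is that the latent states need not be decodable. A latent layer can carry more entropy than all the observed bits together, so one cannot learn a layer, impute its states and move up. We move *moments* up instead. The fourth cumulant of a layer gives rough estimates of the weights entering it (Theorem 2). From any such estimates we build polynomials whose expectations match the moments of the next layer to any prescribed inverse power of $J$ (Theorem 3). Errors in the rough weights therefore do not accumulate with depth.

The closest algorithmic result is that of Arora et al. (2014), who learn random deep networks with sparse connections and decodable layers. Other guarantees concern linear hierarchies (Anandkumar et al., 2013), one noisy-OR layer (Arora et al., 2017), polynomial transformations of a Gaussian (Chen et al., 2023), or one measurement layer with small noise (Zhang et al., 2026). The identifiability theorems of Gu and Dunson (2023) and Lee and Gu (2026) allow many layers but require them to shrink. To our knowledge, no polynomial bound on samples or time was known for recovering the weights of deep, fully connected sigmoid belief networks.

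Several of our tools are borrowed. Fourth cumulants are the basis of independent component analysis (Comon, 1994). Random slices initialize tensor decompositions in Anandkumar et al. (2015) and Ma et al. (2016). Our tensor bounds resemble the graph-sum bounds of Mingo and Speicher (2012). Theorem 3 combines Hermite deconvolution of moments (see Wu and Yang, 2020), higher-order insensitivity to nuisance parameters (Mackey et al., 2018) and Gaussian conditioning (Bolthausen, 2014).

Section 2 defines the model. Section 3 states the results, Section 4 gives the algorithm, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Deep Discrete Encoder Copulas

We code the latent layers by signs, $h^{(d)}\in\{\pm1\}^{K_d}$ for $d=1,\dots,D$, and put $K_0=J$. The top layer is uniform. Given $h^{(d)}$, the units below it are independent, with
$$
E\big[h^{(d-1)}_j\mid h^{(d)}\big]=\tanh\big((B_dh^{(d)})_j\big),\qquad 2\le d\le D .
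$$
The data are generated by
$$
Z\mid h^{(1)}\sim N(B_1h^{(1)},\mathrm{Id}),\qquad Y_j=G_j(Z_j),
$$
where the $G_j$ are unknown nondecreasing functions. This is the DDE copula with *balanced* latent units, meaning that their intercepts vanish in the sign coding. Unit noise variance replaces the canonical normalization of Feldman and Gu, from which it differs by a rescaling of each $Z_j$.

Fix an integer $L\ge1$.

**Assumption 1 (Bounded depth and comparable widths).** $1\le D\le L$, and $J/L\le K_d\le LJ$ for every $d$.

**Assumption 2 (Random dense weights).** $B_d=\beta_dW_d$, where $\beta_d\in[1/L,L]$. The entries of all the $W_d$ are independent, and those of $W_d$ are $N(0,1/K_d)$.

**Assumption 3 (One usable cut per margin).** The $G_j$ do not depend on the weights. There are known nonrandom $y_j^*$ such that $I_j:=1\{Y_j>y_j^*\}=1\{Z_j>\tau_j\}$ almost surely, for unknown $\tau_j\in[-L,L]$.

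Assumption 3 admits binary, ordinal, count and continuous variables. The weights are drawn once, and the observations are independent given the weights. The vector $\theta$ collects the $B_d$ and the intercepts $-\tau_j$. A *relabeling* permutes the units within latent layers and changes their signs. It does not affect the law of $Y$.

## 3 Theoretical Properties

### 3.1 Recovery of the Architecture and Weights

**Theorem 1 (Polynomial-time recovery).** *There are constants $C,J_0$ and a randomized algorithm, all depending only on $L$, with the following property. Suppose Assumptions 1–3 hold and $J\ge J_0$. With probability at least $1-1/J$, the weights are such that, for all $\varepsilon,\delta\in(0,1/2)$:*

1. *the algorithm uses $\lceil J^C\varepsilon^{-2}\log(1/\delta)\rceil$ observations of $(I_1,\dots,I_J)$, and a number of real arithmetic operations polynomial in $J$, $1/\varepsilon$ and $\log(1/\delta)$;*
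2. *with probability at least $1-\delta$, it returns $D$, the widths $K_1,\dots,K_D$, and an estimate within Euclidean distance $\varepsilon$ of a relabeling of $\theta$.*

**Interpretation.** The good set of weights does not depend on $\varepsilon$. Thus a fixed typical network is estimated at the root-$n$ rate, with a constant polynomial in $J$. The gains $\beta_d$ are unknown and need be neither small nor large.

### 3.2 The Fourth Cumulant of a Layer

Write $\langle\cdot\rangle$ for expectation given the weights, and $E$ for expectation over everything. Covariances and cumulant tensors $\kappa_m$ are always taken given the weights. Let $g$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Standardize the observed bits by
$$
h^{(0)}_j=\frac{I_j-p_j}{\varphi(\Phi^{-1}(p_j))},\qquad p_j=EI_j=\Phi\Big(-\tau_j\big/\sqrt{1+\beta_1^2}\Big). \tag{1}
$$

For a layer $0\le d<D$ we abbreviate
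$$
x=h^{(d)},\quad h=h^{(d+1)},\quad W=W_{d+1},\quad z=Wh,\quad N=K_d,\quad K=K_{d+1}.
$$
Given $h$ and the weights, the $x_j$ are independent, bounded and two-valued, with means $\phi_j(z_j)$. These functions satisfy
$$
E\phi_j(g)=0,\qquad E\,g\phi_j(g)=a .
$$
Here $a=a_{d+1}$ does not depend on $j$ and is bounded away from $0$ and $1$. For $d=0$ it equals $\beta_1/\sqrt{1+\beta_1^2}$. Put
$$
\gamma_j=a^{-3}E\phi_j'''(g),\qquad \mu=a\sqrt{N/K}.
$$
In a latent layer $d<D$ the $\gamma_j$ have a common value $\gamma^{(d)}$. Set $\gamma^{(D)}=0$.

We identify a symmetric 4-tensor with its quartic form. The norm $\|T\|_{\rm inj}$ is the largest value of $T$ on four unit vectors. A superscript $\circ$ sets to zero all entries with a repeated index. Let
$$
M_d=\operatorname{Cov}(h^{(d)})^\circ,\qquad T_d=\kappa_4(h^{(d)})^\circ .
$$
For unit $l$ of a layer $d'\ge d$, define two vectors in $\mathbb R^N$ by
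$$
u_{d'l}=\Pi e_l,\qquad s_{d'l}=\Pi M_{d'}e_l,\qquad \Pi=(a_{d+1}W_{d+1})\cdots(a_{d'}W_{d'}),
$$
where an empty product is the identity. Their span is the *block* of that unit. Since $M_D=0$, blocks of the top layer are lines.

Finally, put $\omega=J^{-1/2}$. We write $X\prec\lambda$, or $X=O_\prec(\lambda)$, if for all $c,A>0$ we have $P(|X|>J^c\lambda)\le J^{-A}$ for large $J$, uniformly in any indices.

**Theorem 2 (Block decomposition).** *Under Assumptions 1–3, for $0\le d<D$,*
$$
T_d(t)=4\sum_j\gamma_j\,t_j(M_dt)_j^3+\sum_{d'>d}\sum_l Q_{d'}(u_{d'l}\cdot t,\ s_{d'l}\cdot t)+\mathcal E(t),
$$
*where $\|\mathcal E\|_{\rm inj}\prec\omega$ and*
$$
Q_{d'}(u,s)=-2u\,\big(u^3+4u^2s+6us^2-2\gamma^{(d')}s^3\big).
$$

**Interpretation.** Every unit above layer $d$ contributes a term of constant size, however deep it lies. The columns of $W$ occur among the linear factors of these terms. The covariance will distinguish them from the other factors.

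### 3.3 Transfer of Moments Between Layers

Put
$$
y=\frac{K}{aN}W^\top x,\qquad \sigma^2=\frac{E\|x\|^2}{N\mu^2},\qquad \bar x=(1,x).
$$
For an integer $r\ge1$ and a real $v$, define odd polynomials of degree $2r-1$ by
$$
\psi_r(t)=\frac{\int_0^t(1-s^2)^{r-1}ds}{\int_0^1(1-s^2)^{r-1}ds},\qquad f_v=\exp\Big(-\frac v2\frac{d^2}{dt^2}\Big)\psi_r .
$$

**Theorem 3 (Moment transfer).** *Suppose Assumptions 1–3 hold. For all $q,A$ there is $r=r(q,A)$ such that, for large $J$, the following holds with probability at least $1-J^{-A}$ over the weights. Simultaneously for all $S\subset\{1,\dots,K\}$ with $|S|\le q$, all vectors $\Delta_l$ with $\|\Delta_l\|\le J^{-0.4}$, and all $v$ with $|v-\sigma^2|\le J^{-0.4}$,*
$$
\Big\|\Big\langle\Big(\prod_{l\in S}f_v(y_l+\Delta_l\cdot\bar x)-\prod_{l\in S}h_l\Big)\,\bar x\Big\rangle\Big\|\le J^{-A}.
$$

**Interpretation.** The variable $y_l$ is roughly $h_l$ plus Gaussian noise of variance $\sigma^2$, which is of order one. The polynomial $f_v$ removes this noise in expectation. The flatness of $\psi_r$ at $\pm1$ then suppresses both the error in the weights and the error of the Gaussian approximation.

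## 4 Estimation

For a symmetric 4-tensor $T$, let $T(v,v')$ be the matrix obtained by contracting two indices, and let $T(\Gamma)=\sum_{i,j}\Gamma_{ij}T(e_i,e_j)$. Write $P_V$ for the projection onto $V$ and $\sigma_k$ for the $k$th singular value. Put $\eta=J^{-0.45}$. The constants $c_0,C_0$ depend only on $L$.

**Algorithm 1 (Rough weights of one layer).** The input is a pair of symmetric estimates $\tilde M,\tilde T$ of $M_d,T_d$.

1. Put $\tilde s_j=\tilde Me_j$ and $\hat\gamma_j=\tilde T(e_j,\tilde s_j,\tilde s_j,\tilde s_j)/\|\tilde s_j\|^6$. Define
$$T^*(t)=\tilde T(t)-4\sum_j\hat\gamma_jt_j(\tilde Mt)_j^3 .$$
For a subspace $V$ with orthonormal basis $v_1,\dots,v_k$, let $F(V)$ consist of the $k^2$ matrices $T^*(v_i,v_{i'})$ placed side by side.
2. For each $k\in\{1,2\}$, run $\lceil J^{C_0}\log(1/\delta)\rceil$ trials. In a trial, draw a standard Gaussian matrix $\Gamma$ and let $V$ be the top $k$-dimensional singular subspace of $T^*(\Gamma)$. Then replace $V$ by the top $k$-dimensional left singular subspace of $F(V)$, $\lceil\log_2J\rceil$ times.
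3. Accept $V$ if:
   - (i) $\sigma_k(F(V))\ge c_0$;
   - (ii) $\|(\mathrm{Id}-P_V)F(V)\|\le C_0\eta$;
   - (iii) when $k=2$, $\|T^*(v,v')\|\ge c_0$ for all orthonormal bases of $V$ on an angular grid of mesh $1/J$.
4. Discard lines within distance $1/2$ of an accepted plane. Among subspaces of equal dimension within distance $1/2$ of each other, keep one.
5. From each line take a unit vector. From each plane take the unit vectors that represent the real linear factors of $T^*$ restricted to it.
6. Let $\hat\mu^2$ be the minimum of $c^\top\tilde Mc$ over these vectors $c$. Return $\hat\mu$ and all vectors $\hat c_l$ whose value is within $J^{-1/4}$ of the minimum.

**Algorithm 2 (The whole network).**

1. *Ascend.* Start from the empirical moments of the bits, up to a constant order. At layer $d$, let $\tilde x=x$ if $d\ge1$. If $d=0$, define $\tilde x$ by (1) with sample means in place of the $p_j$. Form $\tilde M,\tilde T$ from the estimated moments of $\tilde x$.
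   - If $\|\tilde M\|\le J^{-1/4}$, declare this the top layer.
   - Otherwise run Algorithm 1. Put $\hat y_l=\hat c_l\cdot\tilde x/\hat\mu$, and let $v$ be the estimate of $\langle\|\tilde x\|^2\rangle/(N\hat\mu^2)$. Estimate the moments of $h$ and the cross moments $\langle x_jh_l\rangle$ by substituting $f_v(\hat y_l)$ for $h_l$.
2. *Descend.* From the top down, fit each row of each $B_d$ to its cross moments by convex minimization, simulating $h^{(d)}$ from the layers already fitted.
3. *Polish.* Take Newton-type steps that match simulated and observed moments of the bits, as in McFadden (1989).

The orders of the moments and the last two steps are specified in Section A.5.

## 5 Discussion

For typical dense weights, neither pure children nor shrinking widths are needed to recover a balanced DDE copula of bounded depth and comparable widths. Recovery also does not require estimating the latent states.

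The result has clear limits. The exponent $C$ is large and grows quickly with $L$, so the algorithm is not proposed for practical use. The theorem concerns random weights, and it does not contain the identifiability theorem of Feldman and Gu, which holds at every parameter in their sparse class. It says nothing about their EM algorithm or rank-likelihood posterior. Latent intercepts and growing depth remain open.

# Supplementary Material

## A Proofs of Theoretical Results

### A.1 Preliminaries

A statement holds *with high probability* if, for each $A$, it holds with probability at least $1-J^{-A}$ for large $J$. Its constants $c,C$ may depend on $L$, $A$ and any fixed orders.

We use two standard facts. First, $\|W_d\|\le C$ with high probability. Second, a polynomial of bounded degree in independent Gaussians or random signs is $\prec$ its $L^2$ norm, by hypercontractivity.

Let $w_j$ be the rows of $W$, and put $\Sigma=\operatorname{Cov}(h)$ and $R=W\Sigma W^\top$. The law of $h$ is independent of $W$ and invariant under $h\mapsto-h$. Hence its odd cumulants vanish and $\operatorname{tr}\Sigma=K$. A prime denotes a second draw from the network with the same weights.

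**Lemma 1 (Overlaps and polynomial links).**

*(a) In every layer, $h^{(d)}\cdot h'^{(d)}/K_d\prec\omega$.*

*(b) For all $q,A$ there is $p$ such that truncating each $\phi_j$ at Hermite degree $p$ changes every moment of $x$ of order at most $q$ by at most $J^{-A}$, with probability at least $1-J^{-A}$ for large $J$.*

*Proof.* For the top layer, (a) is Hoeffding's inequality. Put $\rho=h\cdot h'/K$. Given only $h,h'$, the pairs $(z_j,z_j')$ are independent standard bivariate normals with correlation $\rho$. Let $c_{jk}$ be the orthonormal Hermite coefficients of $\phi_j$. The products $x_jx_j'$ are then independent and bounded, with means $\sum_{k\ge1}c_{jk}^2\rho^k=O(|\rho|)$. Part (a) follows by induction.

Since $x_j$ is two-valued, it suffices in (b) to treat moments $\langle\prod_{j\in S}\phi_j(z_j)\rangle$. The expected square of the truncation error is
$$
E\sum_{(k_j):\ \max k_j>p}\ \prod_{j\in S}c_{jk_j}^2\rho^{k_j}\le C\,E|\rho|^{p+1}.
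$$
Apply (a), Markov's inequality and a union bound. ∎

When computing cumulants of $x$, we may therefore assume that the $\phi_j$ are polynomials with bounded degree and coefficients. We take $p\ge3$, which preserves $a$ and $\gamma_j$. The conditional law of $x_j$ may become a signed measure, but the two identities we need are algebraic.

- **Total cumulance** (Brillinger, 1969). A joint cumulant is the sum, over partitions of its arguments, of the joint cumulant of the conditional cumulants of the parts.
- **Product formula** (Leonov and Shiryaev, 1959). The cumulant $\kappa(z_{j_1}^{p_1},\dots,z_{j_k}^{p_k})$ is the sum of the products of the cumulants of the parts, over those partitions of the $\sum p_i$ factors that connect the $k$ groups.

For a tensor of order at least two, let $\|S\|_\flat$ be the largest operator norm of a flattening, that is, a matrix obtained by splitting the indices into two nonempty sets. For a vector, let it be the maximum norm. Call $S$ *bounded* if $\|S\|_\flat=O(1)$.

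**Lemma 2 (Operations on tensors).**

*(a) Identifying two indices does not increase $\|\cdot\|_\flat$.*

*(b) If $S$ and $S'$ share at least one index, their entrywise product has $\flat$-norm at most $\|S\|_\flat\|S'\|_\flat$.*

*(c) The same bound holds for the contraction along one index of two tensors of order at least two.*

*(d) Zeroing the entries at which two given indices agree at most doubles $\|\cdot\|_\flat$ and $\|\cdot\|_{\rm inj}$.*

*Proof.* Part (a) passes to a submatrix.

By (a), it suffices in (b) to treat one shared index $i$. The case of two vectors is trivial. Otherwise take a flattening with $i$ on the row side. One factor, say $S$, has a column index. The flattening is then a product of two matrices. One is block diagonal in $i$, with the slices of $S'$, tensored with an identity, as blocks. The other is a flattening of $S$ tensored with an identity. Each slice is an entry of $S'$ or, up to transposition, a submatrix of a flattening of $S'$. This proves (b).

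In (c), for any flattening, one factor has a free row index and the other has a free column index. The flattening is then a product of a flattening of each factor, tensored with identities.

For (d), write $1\{i\ne j\}=1-E\xi_i\xi_j$ with independent random signs $\xi_i$. ∎

**Lemma 3 (Bounded cumulants).** *For every fixed $q\ge2$ and every $d$, the tensor $\kappa_q(h^{(d)})$ is bounded with high probability.*

*Proof.* The cumulants of the top layer are diagonal. Assume the claim for $h$ and all orders. Then $\kappa_m(z)=W^{\otimes m}\kappa_m(h)$ is bounded.

A conditional cumulant of $x$ given $h$ vanishes unless its indices agree, and is otherwise a polynomial in one $z_j$. The two identities therefore express $\kappa_q(x)$ as a sum of boundedly many connected entrywise products. The factors are identity matrices, bounded vectors, and tensors $\kappa_m(z)$ with some indices identified. Order the factors so that each shares an index with an earlier one, and apply Lemma 2. ∎

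**Lemma 4 (Sizes of entries).** *Consider a joint cumulant in which $\nu$ distinct coordinates of $z$ appear $m_1,\dots,m_\nu$ times, with $m=\sum m_i$ even. Call it simple if every $m_i=1$.*

*(a) $R_{jj}=1+O_\prec(\omega)$, and a simple cumulant is $\prec\omega^{\nu-1}$.*

*(b) A nonsimple cumulant with $m\ge4$ is $\prec\omega^{\sum\lceil m_i/2\rceil}$. If $\nu=4$, it is also $\prec\omega^5$.*

*Proof.* Condition on the upper weights. The cumulant is $\kappa_m(h)$ evaluated at rows of $W$. Its Wick expansion has one term for each choice of $k$ disjoint pairs of equal rows. That term has $L^2$ norm at most
$$
CK^{-m/2}\|\operatorname{tr}^k\kappa_m(h)\|_F,
$$
where $\operatorname{tr}$ contracts two indices.

A bounded tensor has Frobenius norm $O(\sqrt K)$. Together with $\operatorname{tr}\Sigma=K$, this gives (a).

If $S$ is bounded and has order at least four, then $\|\operatorname{tr}^kS\|_F=O(K^{k/2})$ for $k\ge1$. Indeed, apply a flattening to $\mathrm{Id}^{\otimes k}$, splitting the copies of $\mathrm{Id}$ between its two sides if no free index remains. So each term is $\prec\omega^{m-\max(k,1)}$. Since $\max(k,1)\le\sum\lfloor m_i/2\rfloor$, the first claim in (b) follows.

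Now let $\nu=4$, so that $m\ge6$. Terms with $k\le1$ are $\prec\omega^5$. Because $\|h\|^2$ is constant, $\kappa(\|h\|^2,h,\dots,h)=0$. By the product formula, $-\operatorname{tr}\kappa_m(h)$ is therefore a sum of contractions of two cumulants along one index. It is bounded by Lemma 2(c). Hence the terms with $k\ge2$ are $\prec\omega^{m-k+1}\le\omega^5$. ∎

In particular, each fixed moment of $z_j$ is within $O_\prec(\omega)$ of the corresponding moment of $g$. Thus
$$
\langle\phi_j^{(k)}(z_j)\rangle=E\phi_j^{(k)}(g)+O_\prec(\omega). \tag{2}
$$

### A.2 Proof of Theorem 2

For distinct indices, the joint cumulants of the $x_j$ equal those of the $\phi_j(z_j)$. We view each term of the product formula as a connected diagram whose vertices are the indices. A part that meets $\nu$ vertices is a *$\nu$-factor*.

Summing over the 1-factors and the monomials gives a vertex the weight $\langle\phi_j^{(k)}(z_j)\rangle$, where $k$ counts its appearances in the other factors. The remaining combinatorial constant is one when those factors are simple and have different vertex sets.

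We set each factor to zero wherever two of its own vertices have equal indices. It remains bounded. By Lemma 4, its entries obey the following bounds.

| Factor | Simple | Nonsimple |
|---|---|---|
| 2-factor | $\omega$ | $\omega^2$ |
| 3-factor | vanishes | $\omega^3$ |
| 4-factor | $\omega^3$ | $\omega^5$ |

**Lemma 5 (Covariance).** *Write $M=M_d$.*

*(a) The entries of $M-a^2R^\circ$ are $\prec\omega^2$.*

*(b) If $d\ge1$, then $\|M-a^2R^\circ\|\prec\omega$, and $\operatorname{Cov}(x)\succeq c\,\mathrm{Id}$ with high probability.*

*(c) For every $d$ and every unit vector $v$ that depends only on the upper weights, $(Wv)^\top(M-a^2R^\circ)Wv\prec\omega$.*

*Proof.* By (2), the diagram with one simple factor equals $a^2R^\circ$ up to $O_\prec(\omega^2)$ entrywise and $O_\prec(\omega)$ in operator norm.

Let $X$ be the sum of the diagram with two simple factors and the diagram with one factor of multiplicities $(2,2)$. Its entries are $\prec\omega^2$. By Lemma 4, all other diagrams have entries $\prec\omega^3$, hence operator norm $\prec\omega$. This proves (a).

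The entries of $X$ carry the weights $\langle\phi_i''(z_i)\rangle\langle\phi_j''(z_j)\rangle$, which vanish for odd links. This proves the first claim of (b). The second follows from
$$
\operatorname{Cov}(x)=(1-a^2)\,\mathrm{Id}+a^2R+O_\prec(\omega).
$$

For (c), note that $X$ is unchanged when any row of $W$ changes sign. Given the rows up to sign, $(Wv)^\top XWv$ is an off-diagonal quadratic form in random signs with coefficients $\prec\omega^4$. It is therefore $\prec\omega^2$. ∎

*Proof of Theorem 2.* We first bound the four-vertex diagrams in injective norm. By Lemma 2(d), the constraint that all four indices differ can be imposed afterwards. We use two tests.

- **Entries.** A diagram with entries $\prec\omega^5$ has Frobenius norm $\prec\omega$.
- **Deletion.** If $X_{ij}$ is a 2-factor and $S$ is the rest of the diagram, the injective norm is at most $\max|X_{ij}|$ times the norm of the $(ij\,|\,kl)$ flattening of $S$. By Lemma 2, this is $\prec\omega$ when $S$ is connected.

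*Diagrams with a 4-factor.* Unless the diagram is a single simple 4-factor, one of the tests applies.

*Diagrams with a 3-factor and no 4-factor.* The entries test applies unless the diagram has the form $S_{ijk}X_{il}$. On unit vectors $t^1,\dots,t^4$, this diagram is at most
$$
C\sum_i|t^1_i|\,|(Xt^4)_i|\,\|S_{i\cdot\cdot}\|_F\prec J\omega^3=\omega .
$$

*Diagrams with only 2-factors.* If there is a cycle, delete one of its edges. For a path, delete the middle edge: the remaining flattening is a Kronecker product of bounded matrices. A star has the value
$$
\sum_it^1_i\,(Xt^2)_i\,(X't^3)_i\,(X''t^4)_i,
$$
up to vertex weights. This is $\prec\omega$ if one of the three matrices has entries $\prec\omega^2$, because its rows then have norm $\prec\omega$.

Only the simple 4-factor and the four simple stars remain. Replace their vertex weights using (2). By Lemma 5(a) and the bound for stars, we may also replace $a^2R^\circ$ by $M$.

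We can now restore the entries of these leading tensors at repeated indices. Consider a pattern of equal indices with $k$ singletons. A tensor supported on this pattern has injective norm at most $CJ^{k/2}$ times its largest entry. Here $k\le2$, and the entries are $\prec\omega^3$ for $k\ge1$ and $\prec\omega^2$ for $k=0$. Hence, in injective norm,
$$
T_d(t)=4\sum_j\gamma_jt_j(Mt)_j^3+\kappa_4(h)(aW^\top t)+O_\prec(\omega). \tag{3}
$$

If $d\ge1$, then $x_i^2=1$ and $\langle x\rangle=0$. So for all $i,k,l$,
$$
\kappa(x_i,x_i,x_k,x_l)=-2\langle x_ix_k\rangle\langle x_ix_l\rangle .
$$
The entries of $\kappa_4(x)$ with a repeated index therefore contribute
$$
\sum_i\big\{-2t_i^4-8t_i^3(Mt)_i-12t_i^2(Mt)_i^2\big\}+O_\prec(\omega^2).
$$
Adding this to (3) gives
$$
\kappa_4(x)(t)=\sum_iQ_d\big(t_i,(Mt)_i\big)+\kappa_4(h)(aW^\top t)+O_\prec(\omega).
$$
At the top, $\kappa_4(h^{(D)})(t)=-2\sum_it_i^4$. Iterating and substituting in (3) proves the theorem. ∎

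### A.3 Proof of Theorem 3

Fix $S$, and for $t\in\mathbb R^S$ put
$$
\mathcal F(t)=\prod_{l\in S}f_{\sigma^2}(t_l)-\prod_{l\in S}h_l,\qquad
\mathcal G(t)=\prod_{l\in S}\psi_r(t_l)-\prod_{l\in S}h_l .
$$
Convolving $\mathcal F$ with $N(0,\sigma^2\mathrm{Id})$ gives $\mathcal G$. All derivatives of $\mathcal G$ of order less than $r$ vanish at $h_S$.

For a multi-index $\alpha$, let $\mathcal T_{\alpha,k}=\langle\partial^\alpha\mathcal F(y_S)\,\bar x^{\otimes k}\rangle$. Using two draws from the network,
$$
E\|\mathcal T_{\alpha,k}\|_F^2=E\big[\partial^\alpha\mathcal F(y_S)\,\partial^\alpha\mathcal F'(y'_S)\,(\bar x\cdot\bar x')^k\big]. \tag{4}
$$

**Conditioning.** Condition on $h,h',z,z',x,x'$. Let $H=[h,h']$, and let $P$ project onto its columns. The variables $x,x'$ depend on $W$ only through $z,z'$. So $W(\mathrm{Id}-P)$ keeps its Gaussian law. When $|\rho|\le1/2$,
$$
W^\top x=H(H^\top H)^{-1}\binom{z\cdot x}{z'\cdot x}+(\mathrm{Id}-P)W^\top x,
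$$
and similarly for $x'$. The cross-covariance of the two Gaussian terms is $(x\cdot x')(\mathrm{Id}-P)/K$, with analogous formulas for their covariances.

Given only $h,h'$, the rows contribute independent terms. Lemma 1(a) and concentration of independent sums give
$$
\frac{z\cdot x}{N}-a,\quad \frac{z'\cdot x}{N},\quad \frac{x\cdot x'}{N},\quad \frac{\|x\|^2-E\|x\|^2}{N},\quad \rho\quad\prec\ \omega .
$$
The entries of $P$ are $O(1/K)$. It follows that $(y_S,y_S')$ is conditionally Gaussian, with mean $(h_S,h'_S)+O_\prec(\omega)$ and covariance $\sigma^2\mathrm{Id}+O_\prec(\omega)$.

**Flatness.** The expectation of a polynomial under $N(m,\Xi)$ is obtained by applying $\exp(\frac12\partial^\top\Xi\,\partial)$ and evaluating at $m$. So the conditional expectation of the first two factors in (4) is
$$
\big[e^{\mathcal D}(\partial^\alpha\mathcal G\otimes\partial^\alpha\mathcal G')\big](h_S,h'_S).
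$$
Here $\mathcal D$ is a constant-coefficient differential operator with terms of order one and two, whose coefficients are $\prec\omega$.

The polynomial vanishes to order $2(r-|\alpha|)_+$ at this point. Only powers $\mathcal D^i$ with $i\ge(r-|\alpha|)_+$ contribute, so the value is $\prec\omega^{(r-|\alpha|)_+}$.

Also $\bar x\cdot\bar x'\prec J^{1/2}$. The exceptional events are negligible by the Cauchy–Schwarz inequality, since all variables have polynomially bounded moments. For large $J$, we obtain
$$
E\|\mathcal T_{\alpha,k}\|_F^2\le J^{1+k/2-(r-|\alpha|)_+/2}.
$$
By Markov's inequality, with probability at least $1-CJ^{q+1-r/10}$,
$$
\|\mathcal T_{\alpha,k}\|_F\le J^{k/4-(r-|\alpha|)_+/4+r/20} \tag{5}
$$
for all $|S|\le q$ and all $|\alpha|,k\le2rq+1$.

**Perturbation.** Taylor's formula gives the finite expansion
$$
f_v(y_l+\Delta_l\cdot\bar x)=\sum_{i,j\ge0}\frac{(\Delta_l\cdot\bar x)^i\,\{(\sigma^2-v)/2\}^j}{i!\,j!}\,f_{\sigma^2}^{(i+2j)}(y_l).
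$$
Multiply over $l\in S$. A term with $i$ factors $\Delta_l$ and $j$ factors $\sigma^2-v$ in total is a contraction of some $\mathcal T_{\alpha,i+1}$ with $|\alpha|=i+2j$. By (5), its norm is at most
$$
J^{-0.4(i+j)+(i+1)/4-(r-i-2j)_+/4+r/20}\le J^{1/4-0.15r+r/20}=J^{1/4-r/10}.
$$
There are boundedly many terms, and the event (5) does not involve $\Delta_l$ or $v$. Taking $r$ large completes the proof. ∎

### A.4 Correctness of Algorithm 1

For $1\le d'<D$ and the link $\phi$ of that layer, we have $E\phi'''(g)=E[(g^2-1)\phi'(g)]<0$, because $\phi'$ is strictly decreasing in $|g|$. So $\gamma^{(d')}$ lies in a compact subset of $(-\infty,0)$.

The cubic $u^3+4u^2+6u-2\gamma^{(d')}$ has positive derivative and is positive at zero. Hence $Q_{d'}$ has exactly two real linear factors. Both are simple, and they are $u$ and $u+\chi s$ for some $\chi=\chi_{d'}\in[c,C]$.

Call the vectors $u_{d'l}$, and for $d'<D$ also $u_{d'l}+\chi s_{d'l}$, the *candidates*. Put $\mathcal R_d(c)=c^\top M_dc/\|c\|^2$.

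**Lemma 6 (Geometry of the blocks).** *Fix $d$ and consider the units of all layers $d'\ge d$. With high probability:*

*(a) Each $u_{d'l}$, and each $s_{d'l}$ with $d'<D$, has norm in $[c,C]$. The inner product of any two of these vectors is $\prec\omega$. The projections $P_m$ onto the blocks satisfy $\|\sum_mP_m\|\le C$.*

*(b) If $d<D$, then $\mathcal R_d(u_{d+1,l})=\mu^2+O_\prec(\omega)$. Every other candidate from a layer $d'>d$ has $\mathcal R_d\ge\mu^2+c$.*

*Proof.* For bounded vectors $v,v'$ independent of $W$,
$$
(Wv)_j\prec\omega,\qquad Wv\cdot Wv'=\frac NK\,v\cdot v'+O_\prec(\omega), \tag{6}
$$
$$
(Wv)^\top R^\circ Wv=\Big(\frac NK\Big)^2v^\top\Sigma v+O_\prec(\omega). \tag{7}
$$
The bounds (6) are standard. For (7), take $\|v\|=1$. Given $Wv$, the vector $W^\top Wv$ is Gaussian with mean $\|Wv\|^2v$ and covariance $\|Wv\|^2(\mathrm{Id}-vv^\top)/K$. Since $\operatorname{tr}\Sigma=K$,
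$$
(Wv)^\top R\,Wv=(N/K)^2v^\top\Sigma v+N/K+O_\prec(\omega).
$$
Removing the diagonal of $R$ subtracts $N/K+O_\prec(\omega)$.

We prove (a) by downward induction on $d$, the case $d=D$ being trivial. The vectors from layers above $d$ are images under $aW$ of vectors independent of $W$, so (6) applies to them.

For layer $d$ itself, let $W^{(j)}$ be $W$ with row $j$ set to zero. Lemma 5(a) gives, in norm,
$$
s_{dj}=a^2W^{(j)}\Sigma w_j+O_\prec(\omega). \tag{8}
$$
We have $\|\Sigma w_j\|^2=\operatorname{tr}\Sigma^2/K+O_\prec(\omega)$, with $1\le\operatorname{tr}\Sigma^2/K\le C$. Moreover $\Sigma w_j\cdot v\prec\omega$, and $\Sigma w_j\cdot\Sigma w_k\prec\omega$ for $k\ne j$. Apply (6) with row $j$, or rows $j$ and $k$, removed. This gives the remaining norms and inner products. The bound on $\sum P_m$ follows because the matrices $\Pi$ and $M_{d'}$ have bounded norm.

For (b), Lemma 5(c), (6) and (7) give
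$$
\mathcal R_d(Wv)=\mu^2\{1+\mathcal R_{d+1}(v)\}+O_\prec(\omega). \tag{9}
$$
In a latent layer we have $\mathcal R_d(e_j)=0$. If $1\le d<D$, then with $s=s_{dj}$,
$$
(e_j+\chi s)^\top M_d(e_j+\chi s)=2\chi\|s\|^2+\chi^2s^\top M_ds\ge c .
$$
Here $s^\top M_ds\ge-O_\prec(\omega)$ by Lemma 5(b), (8), and (7) applied to $W^{(j)}$.

By (9) and downward induction, every candidate in a latent layer, other than its own coordinate vectors, has $\mathcal R\ge c$. One more application of (9) proves (b). ∎

For a block $V_m$ from a layer above $d$, let $H_m$ be its term in Theorem 2.

**Lemma 7 (Nondegeneracy).** *With high probability, every such block, of dimension $k$, satisfies the following.*

*(a) $\|H_m(v,v)\|\ge c$ for all unit $v\in V_m$.*

*(b) $\sigma_k(H_m(v,v))\ge c$ for some unit $v\in V_m$.*

*(c) If $k=2$, then $\|H_m(v,v')\|\ge c$ for all orthonormal $v,v'\in V_m$.*

*Proof.* The case $k=1$ is clear. For $k=2$, Lemma 6(a) and compactness reduce the claims to nonvanishing when the vectors $u$ and $s$ are orthogonal and nonzero.

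If $H_m(v,v)=0$, then $v$ is a multiple real zero of the form. There is none, which proves (a). At a simple real zero the Hessian is nonsingular, which proves (b).

For (c), put $p=u+s$ and $\lambda=8+4\gamma$, so that $Q=-2p^4+\lambda ps^3+(2-\lambda)s^4$. Let $(p_1,s_1)$ and $(p_2,s_2)$ be the values of these linear forms at $v$ and $v'$. Then
$$
\partial_v\partial_{v'}Q=-24p_1p_2\,p^2+6\lambda s_1s_2\,ps+\{3\lambda(p_1s_2+p_2s_1)+12(2-\lambda)s_1s_2\}\,s^2 .
$$
If this vanishes, then $p_1p_2=s_1s_2=0$, whether or not $\lambda=0$. So $v$ and $v'$ span the kernels of $p$ and $s$, in some order. These kernels are not orthogonal, because $(u+s)\cdot s\ne0$. ∎

**Lemma 8 (Rough weights).** *With high probability, the weights have the following property. Whenever $\|\tilde M-M_d\|\le\eta$ and $\|\tilde T-T_d\|_\flat\le\eta$, Algorithm 1 returns exactly $K$ vectors, with probability at least $1-\delta$. Up to order and signs, they satisfy*
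$$
\hat c_l=We_l/\|We_l\|+O(\eta),\qquad \hat\mu=\mu+O(\eta).
$$

*Proof.* By Lemma 6(a), $\|P_mP_{m'}\|\le\eta$ for distinct blocks. The bound on $\sum P_m$ gives, for every set $\mathcal M$ of blocks,
$$
\Big\|\sum_{m\in\mathcal M}H_m(v,v')\Big\|\le C\max_{m\in\mathcal M}\|P_mv\|\,\|P_mv'\| . \tag{10}
$$
This also holds if we include the terms $4\gamma_jt_j(M_dt)_j^3$, which live on the blocks of layer $d$. Theorem 2 and $e_j\cdot s_{dj}=0$ then give $\hat\gamma_j=\gamma_j+O(\eta)$. Consequently
$$
\Big\|T^*-\sum_mH_m\Big\|_{\rm inj}\le C\eta,
$$
where the sum is over layers above $d$. Lemmas 2 and 3 give $\|T^*\|_\flat\le C$. Let $F_m$ be defined like $F$, with $H_m$ in place of $T^*$.

**Every block is found.** Fix a block $V_m$ of dimension $k$, and take $v$ from Lemma 7(b). Write $\Gamma=\xi vv^\top+\Gamma^\perp$, where $\xi$ is standard normal and independent of $\Gamma^\perp$.

For symmetric $N\times N$ matrices $X_i$ and independent standard normals $g_i$,
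$$
E\Big\|\sum_ig_iX_i\Big\|\le\Big(2\log(2N)\,\Big\|\sum_iX_i^2\Big\|\Big)^{1/2}
$$
(Tropp, 2015, Theorem 4.1.1). Since $\|\sum_{i,j}T^*(e_i,e_j)^2\|\le\|T^*\|_\flat^2$, Jensen's inequality gives $E\|T^*(\Gamma^\perp)\|\le C\sqrt{\log J}$.

For any constant $\zeta_0>0$, the event that $\xi>0$ and $\|T^*(\Gamma^\perp)\|\le\zeta_0\xi$ therefore has probability at least $J^{-C}$. On this event,
$$
T^*(\Gamma)/\xi=H_m(v,v)+O(\zeta_0+\eta).
$$
By the perturbation bound for singular subspaces, the trial starts within $O(\zeta_0)$ of $V_m$.

If $V$ is at a small distance $\zeta$ from $V_m$, then (10) gives $F(V)=F_m(V)+O(\zeta^2+\eta)$. The matrix $F_m(V)$ has range $V_m$, and $\sigma_k(F_m(V))\ge c$ by Lemma 7(b). So one update reduces the distance to $O(\zeta^2+\eta)$. For small $\zeta_0$, the trial ends within $O(\eta)$ of $V_m$.

By Lemma 7, this trial is accepted if $c_0$ is small and $C_0$ is large. For large $C_0$, every block has such a trial, with probability at least $1-\delta$.

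**Every accepted subspace lies near a block.** Let $V$ be accepted. Let $m$ maximize $\|P_mP_V\|$, and let $\zeta$ be the second largest value. Again $F(V)=F_m(V)+O(\zeta^2+\eta)$.

By tests (i) and (ii), each unit vector of $V$ equals $F(V)b+O(\eta)$ for some bounded $b$. It is therefore within $O(\zeta^2+\eta)$ of $V_m$, and so $\zeta\le C(\zeta^2+\eta)$. Either $\zeta=O(\eta)$, in which case $V$ is within $O(\eta)$ of a subspace of $V_m$, or $\zeta\ge c$.

Suppose $\zeta\ge c$, and let $m'$ be either of the two leading blocks. By Lemma 7(a), there are unit vectors $v\in V$ and $w\in V_{m'}$ with $\|H_{m'}(v,v)w\|\ge c$. By (10) and symmetry,
$$
T^*(v,v)w=H_{m'}(v,v)w+O(\eta).
$$
By test (ii), this vector is within $O(\eta)$ of $V$. Thus $V$ contains, up to $O(\eta)$, a unit vector from each of two blocks. Then $k=2$, and by (10) some orthonormal basis of $V$ has $\|T^*(v,v')\|=O(\eta)$. This contradicts test (iii).

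**Selection.** After Step 4, exactly one approximation of each block remains. The real zeros of the forms are simple, and their other zeros stay away from the real line. Step 5 therefore returns all the normalized candidates and no others, with error $O(\eta)$. Lemma 6(b) shows that Step 6 keeps exactly the columns of $W$ and that $\hat\mu=\mu+O(\eta)$. ∎

### A.5 Proof of Theorem 1

There are four steps. The first two reach any fixed inverse polynomial accuracy. The last two reach accuracy $\varepsilon$. Each random subroutine is run with a suitable fraction of $\delta$.

Let $t(\theta)$ collect the cross moments $\langle h_j^{(d-1)}h^{(d)}\rangle$ for $d\ge2$, and $\langle I_j\,(1,h^{(1)})\rangle$.

**Step 1: Architecture and cross moments.** Fix $A_*\ge1$, and put $q_L=4$ and $A_L=A_*+4$. For $d=L-1,\dots,0$, put
$$
r_d=r(q_{d+1},A_{d+1}+1),\qquad q_d=(2r_d-1)q_{d+1}+1,\qquad A_d=A_{d+1}+q_d+1 .
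$$
We claim that the algorithm obtains the moments of layer $d$ up to order $q_d$, with error at most $J^{-A_d}$, after a relabeling. For the bits, this follows from Hoeffding's inequality with $J^C\log(1/\delta)$ observations.

Assume the claim for layer $d$. If $d\ge1$, the hypotheses of Lemma 8 hold because $A_d\ge4$.

If $d=0$, then (2) gives $\langle x_j\rangle\prec\omega$. Up to sampling error, $\tilde x$ is therefore $x-\langle x\rangle$ multiplied by a diagonal matrix $\mathrm{Id}+O_\prec(\omega)$. By Lemma 3, the hypotheses of Lemma 8 hold again. The centering is also harmless. Indeed $\|\langle x\rangle\|\prec1$, and $\langle x_j\rangle$ is an even function of $w_j$, so randomizing the signs of the rows gives $\langle y_l\rangle\prec\omega$.

The stopping rule is correct, since $M_D=0$ while $\|M_d\|\ge c$ for $d<D$. For $d<D$, Lemma 8 gives the next width. With (6), it also gives
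$$
\hat y_l=y_l+\Delta_l\cdot\bar x,\qquad \|\Delta_l\|\le J^{-0.4},\qquad |v-\sigma^2|\le J^{-0.4}.
$$
Theorem 3 applies although $\Delta_l$ and $v$ are estimated, because it is uniform in them.

The polynomials involved have degree at most $q_d$, and their coefficients have absolute sum $O(J^{q_d/2})$. Substituting the estimated moments proves the claim for layer $d+1$. We obtain $D$, all widths, and $t(\theta)$ with entrywise error at most $J^{-A_*}$.

**Step 2: Weights.** Consider one row $b^*$ of parameters. For $d\ge2$, put $\bar h=h^{(d)}$ and let $\Lambda'=\tanh$. For $d=1$, put $\bar h=(1,h^{(1)})$ and let $\Lambda'=\Phi$. If $t_j$ is the corresponding part of $t(\theta)$, then $b^*$ minimizes the convex function
$$
\ell(b)=\langle\Lambda(b\cdot\bar h)\rangle-b\cdot t_j .
$$
With high probability, $\|b^*\|\le3L$.

For unit vectors $w$, Lemmas 5(b) and 3 give $\langle(w\cdot\bar h)^2\rangle\ge c$ and $\langle(w\cdot\bar h)^4\rangle\le C$. For $\|b\|\le3L$, the Cauchy–Schwarz and Chebyshev inequalities then give
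$$
\big\langle(w\cdot\bar h)^2\,1\{|b\cdot\bar h|\le C'\}\big\rangle\ge c/2
$$
for a large constant $C'$. Hence $\nabla^2\ell\succeq c'\,\mathrm{Id}$ on this ball.

Suppose the weights above $h^{(d)}$ are known with entrywise error $\zeta$. The fitted law of $h^{(d)}$ is then within $CJ^2\zeta$ of the true law in total variation. The function $\Lambda(b\cdot\bar h)$ is $O(\sqrt J)$ in size and $O(\sqrt J)$-Lipschitz in $b$. By Hoeffding's inequality on a net, polynomially many simulations approximate $\ell$ uniformly on the ball, with error $O(J^3(\zeta+J^{-A_*}))$.

Projected gradient descent minimizes the simulated convex function to the same accuracy in polynomial time. By strong convexity, the error in $b^*$ is at most a constant times the square root of that accuracy. There are at most $L$ layers, so a large enough $A_*$ gives $\|\hat\theta-\theta\|\le J^{-A}$ for any prescribed $A$.

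**Step 3: The moment map is well conditioned.** We show that the vector $m(\theta)$ of moments of the bits, up to some constant order, satisfies
$$
\sigma_{\min}(\nabla m(\theta))\ge J^{-C_1} \tag{11}
$$
with probability $1-O(J^{-2})$.

Each parameter enters only one conditional probability, and the links have bounded derivatives. So every fixed-order partial derivative of each entry of $m$ or $t$ is $O(1)$.

The matrix $\nabla t(\theta)$ is block triangular by layers, and its diagonal blocks consist of the Hessians from Step 2. Its dimension is $O(J^2)$. Hence
$$
\|\nabla t(\theta)^{-1}\|\le J^{2L}.
$$

Take $A_*=2L+10$ in Step 1, and build the transfer polynomials from the exact $y_l$ and $\sigma^2$ at $\theta$. Composing them gives a matrix $\mathsf L$, with $\|\mathsf L\|\le J^{C}$, that maps moments of the bits to estimates of $t$. Keep $\mathsf L$ fixed and put
$$
b(\theta')=\mathsf L\,m(\theta')-t(\theta').
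$$

Fix an integer $k$. We claim that $\|b(\theta+ie/J)\|_\infty\le J^{-A_*}$ for all coordinate vectors $e$ and all $0\le i\le k$. Such a shift changes $\sigma^2$ and the coefficients of each $y_l$ by $O(1/J)$, which Theorem 3 tolerates. It remains to check that the event of that theorem holds at the shifted parameter.

Shifting a threshold gives another instance of the model, with $L+1$ in place of $L$. Shifting a weight changes the Gaussian law by a density with bounded second moment, so the failure probability is $O(J^{-A_*/2})$. A union bound over the $O(J^2)$ shifts proves the claim, with probability $1-O(J^{-2})$.

Interpolate $b$ at these $k+1$ points. Its derivatives of order $k+1$ along $e$ are $O(J^{C'})$, where $C'$ does not depend on $k$. So
$$
\|\partial_eb(\theta)\|_\infty\le C_k\big(J^{1-A_*}+J^{C'-k}\big).
$$
For large $k$, this gives
$$
\|\mathsf L\nabla m(\theta)-\nabla t(\theta)\|=O(J^{3-A_*})=o(J^{-2L}),
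$$
and (11) follows.

**Step 4: Arbitrary accuracy.** The map $\nabla m$ is $J^{C_2}$-Lipschitz for some $C_2$. Put $\varrho=J^{-C_1-C_2-1}$. Run Steps 1 and 2 with $A_*$ large enough that $\|\hat\theta-\theta\|\le\varrho$, after relabeling. Relabelings are isometries, so they preserve (11).

Using finite differences of simulated moments, compute a matrix $\mathsf J$ within $J^{-C_1-1}$ of $\nabla m(\hat\theta)$. Its left inverse satisfies $\|\mathsf J^+\|\le2J^{C_1}$. Whenever $\|\theta'-\theta\|\le\varrho$, we then have
$$
\big\|\theta'-\theta-\mathsf J^+\{m(\theta')-m(\theta)\}\big\|\le\tfrac12\|\theta'-\theta\| .
$$

Starting from $\hat\theta$, iterate
$$
\theta'\leftarrow\theta'-\mathsf J^+\{\tilde m(\theta')-\hat m\},
$$
where $\hat m$ contains the empirical moments and $\tilde m(\theta')$ contains freshly simulated ones. Make both accurate to $\min(\varepsilon,\varrho)J^{-C_1}/16$ in norm. By Hoeffding's inequality, $J^C\varepsilon^{-2}\log(1/\delta)$ observations suffice for $\hat m$.

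Each iteration halves the error and adds at most $\min(\varepsilon,\varrho)/4$. The iterates therefore stay in the ball, and after $\lceil\log_2(2/\varepsilon)\rceil$ iterations the error is at most $\varepsilon$.

All steps take polynomial time. The events required of the weights do not depend on $\varepsilon$ or $\delta$, and together they have probability at least $1-1/J$ for large $J$. ∎
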